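# A projection method for quasimonotone vector equilibrium problems with Lipschitz data in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weak vector equilibrium problem on a bounded closed convex subset of a Hilbert space. The bifunction takes values in a normed space ordered by a proper closed convex cone with nonempty interior. It is assumed to be quasimonotone and to have a Lipschitz continuous subgradient on the diagonal. No Minty solution is assumed, either for the problem or for any scalarization. We give a projection method that finds an $\varepsilon$-solution in $O(\varepsilon^{-4})$ iterations, independently of the dimension and the number of criteria. Each iteration evaluates the subgradient once and solves two convex programs. A variant converges in norm to an exact solution, so a solution exists without norm compactness or weak continuity. On the same sets, the methods also solve Lipschitz quasimonotone variational inequalities and find fixed points of Lipschitz pseudocontractive multivalued self-mappings with closed convex values.

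**MSC:** 65K15; 47J25; 90C33; 90C29

**Keywords:** Vector equilibrium problem; Quasimonotonicity; Projection method; Iteration complexity; Strong convergence

## 1 Introduction

Throughout, $X$ is a nonempty bounded closed convex subset of a real Hilbert space $\mathcal H$, and $C\ne Z$ is a closed convex cone with nonempty interior in a real normed space $Z$. For a bifunction $f:X\times X\to Z$ vanishing on the diagonal, the strong and weak vector equilibrium problems [1] ask for $x^*\in X$ with

$$\text{(SVEP)}\quad f(x^*,y)\in C,\quad\forall y\in X,$$

$$\text{(WVEP)}\quad f(x^*,y)\notin-\operatorname{int}C,\quad\forall y\in X,$$

respectively. The associated Minty problem is

$$\text{(MVEP)}\quad f(y,x^*)\in-C,\quad\forall y\in X.$$

When $f(x,y)=\phi(y)-\phi(x)$, (WVEP) asks for a weak Pareto minimizer of $\phi$. The other two problems ask for a point that minimizes all criteria at once, and such a point rarely exists.

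The existence theory of (WVEP) is built on generalized monotonicity. In 1990, Chen and Yang [2] treated monotone vector variational inequalities. In 1996, Daniilidis and Hadjisavvas [3] considered pseudomonotone and quasimonotone operators, and in 1997 Bianchi, Hadjisavvas, and Schaible [4] considered the corresponding bifunctions. Their proofs use intersection theorems of KKM type and do not provide an iteration.

Projection algorithms have developed under a different hypothesis. In 2003, Iusem and Sosa [5] solved scalar problems by projecting onto the sets $\{x:f(y,x)\le0\}$. In 2015, Wang and Li [6] gave a projection method for (SVEP), and in 2019 Iusem and Mohebbi [7] gave extragradient methods for vector problems. In 2022, Wang, Zhang, and Huang [8] computed common solutions of (SVEP) and a multivalued fixed point problem, on compact sets or in finite dimension. These analyses measure progress against a point that survives all the cuts, such as a solution of (MVEP). The scalar convergence results [9, 10] and complexity bounds [11, 12] likewise rely on a Minty solution.

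For vector problems, generalized monotonicity does not supply such a point. A monotone problem can be scalarized by a fixed linear functional. For a pseudomonotone problem, however, every linear scalarization may lack a Minty solution (Example 3.1). This raises the question of whether generalized monotonicity itself makes (WVEP) tractable.

We show that it does when $f$ is quasimonotone and has a Lipschitz continuous diagonal subgradient. Under these two assumptions:

- an $\varepsilon$-solution is found in $O(\varepsilon^{-4})$ iterations, independently of the dimensions of $\mathcal H$ and $Z$;
- a variant of the method converges in norm to a solution.

To our knowledge, this is the first polynomial iteration bound for this class.

As in [8], we project onto a cut and then average. We take the cut at the current point, however, and we project an anchor onto it. Quasimonotonicity lets us compare two consecutive cuts, and this forces their distance from the anchor to grow. The cuts need not have a common point.

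Projecting an anchor goes back to Haugazeau [13]. Comparing only consecutive values of a multivalued mapping is familiar from Nadler's theorem [14]; see [15] for solvability under a one-sided Lipschitz condition. To obtain norm convergence, we perturb the distance by a series of quadratics, as in the variational principle of Borwein and Preiss [16].

Section 2 collects definitions and standard facts. Section 3 presents the algorithms, their analysis, and the applications.

## 2 Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K\subseteq\mathcal H$. A *quadratic with anchor* $a\in\mathcal H$ is a function $h(u)=\frac12\|u-a\|^2+c$ with $c\in\mathbb R$. For $y=P_K(a)$, it satisfies

$$h(u)\ge h(y)+\tfrac12\|u-y\|^2,\quad\forall u\in K.\tag{2.1}$$

**Definition 2.1** ([4]) The bifunction $f$ is

(i) *pseudomonotone* if $f(y,x)\in\operatorname{int}C$ implies $f(x,y)\in-\operatorname{int}C$;

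(ii) *quasimonotone* if $f(y,x)\in\operatorname{int}C$ implies $f(x,y)\in-C$.

Monotonicity, that is, $f(x,y)+f(y,x)\in-C$, implies (i), and (i) implies (ii).

**Definition 2.2** A *diagonal subgradient* of $f$ is a family of bounded linear operators $F(x):\mathcal H\to Z$, $x\in X$, such that

$$f(x,y)-F(x)(y-x)\in C,\quad\forall x,y\in X.$$

For a vector variational inequality, $f(x,y)=F(x)(y-x)$. If $f(x,\cdot)$ is $C$-convex and differentiable, one may take its derivative at $x$.

Fix $e\in\operatorname{int}C$, scaled so that $C$ contains the closed unit ball centered at $e$.

**Definition 2.3** A point $x\in X$ is an *$\varepsilon$-solution* of (WVEP) if $f(x,y)+\varepsilon e\notin-\operatorname{int}C$ for all $y\in X$.

**Lemma 2.1** ([17]) *The function $\xi(z)=\min\{t\in\mathbb R:te-z\in C\}$ is finite, sublinear, and nondecreasing in the order of $C$. Moreover,*

$$\xi(z)\le t\iff z\in te-C,\qquad \xi(z)<t\iff z\in te-\operatorname{int}C.$$

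Our scaling of $e$ gives $\xi(z)\le\|z\|$, so $\xi$ is 1-Lipschitz.

**Lemma 2.2** *Let $\varphi:\mathcal H\to\mathbb R$ be continuous and sublinear, and let $x,z\in X$ satisfy $\varphi(z-x)<0$. Let $h$ be a quadratic with anchor $a$, and let $y$ be the projection of $a$ onto $\{u\in X:\varphi(u-x)\le0\}$. Then there are $\mu\ge0$ and $p\in\mathcal H$ such that*

$$\langle p,v\rangle\le\mu\varphi(v)\quad\forall v\in\mathcal H,\qquad\langle p,y-x\rangle=0,\tag{2.2}$$

$$h(u)+\langle p,u-x\rangle\ge h(y)+\tfrac12\|u-y\|^2\quad\forall u\in X.\tag{2.3}$$

*Proof* Since $z$ is a Slater point, there is $\mu\ge0$ such that $\mu\varphi(y-x)=0$ and $y$ minimizes $h+\mu\varphi(\cdot-x)$ on $X$. The subdifferential sum rule gives $p\in\mu\,\partial\varphi(y-x)$ with $\langle y-a+p,u-y\rangle\ge0$ for $u\in X$. Sublinearity yields (2.2), and expanding $h$ at $y$ yields (2.3). □

We call $p$ a *multiplier* of the projection.

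## 3 Main results

We treat equilibrium and fixed point problems in one framework. Let $D>0$ bound the diameter of $X$, let $L>0$, and let $\sigma:X\times\mathcal H\to\mathbb R$ satisfy the following for all $x,y\in X$ and $v\in\mathcal H$:

(A1) $\sigma(x,\cdot)$ is sublinear and $\sigma(x,v)\le LD\|v\|$;

(A2) $|\sigma(x,v)-\sigma(y,v)|\le L\|x-y\|\,\|v\|$;

(A3) $\sigma(y,y-x)<0$ implies $\sigma(x,y-x)\le0$.

For (WVEP), we will take $\sigma(x,v)=\xi(F(x)v)$. Define

$$\operatorname{gap}(x)=-\min_{z\in X}\sigma(x,z-x),\qquad K(x)=\{u\in X:\sigma(x,u-x)\le0\}.$$

The minimum is attained because $X$ is weakly compact. The cut $K(x)$ is closed and convex, and it contains $x$. We seek a zero of the gap.

Replacing $X$ by $X/D$ and $\sigma$ by $\sigma(Dx,Dv)/(LD^2)$ divides the gap by $LD^2$. **Through the proof of Theorem 3.2, we therefore assume $L=D=1$.** Then $|\sigma(x,v)|\le\|v\|$, and the gap is 2-Lipschitz with values in $[0,1]$. All convex subproblems are solved exactly.

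**Algorithm 3.1**

**Step 0.** Choose $x^0\in X$ and $\varepsilon>0$. Set $k=0$.

**Step 1.** If $\operatorname{gap}(x^k)\le\varepsilon$, stop. Otherwise, choose $z^k\in X$ with $\sigma(x^k,z^k-x^k)\le-\varepsilon$.

**Step 2.** Compute $y^k=P_{K(x^k)}(x^0)$ and a multiplier $p^k$. Put $\gamma_k=\langle p^k,x^k-z^k\rangle$.

**Step 3.** Put

$$t_k=\frac{\varepsilon^2}{1000\max\{\varepsilon,\gamma_k\}},\qquad x^{k+1}=x^k+t_k(y^k-x^k)+\frac{\varepsilon^2t_k}{256}(z^k-x^k).\tag{3.1}$$

**Step 4.** Increase $k$ by one and go to Step 1.

The multiplier exists by Lemma 2.2, and $x^{k+1}$ is a convex combination of points of $X$. Hence the algorithm is well defined.

For the analysis, let $h$ be any quadratic with $\sup_Xh-\inf_Xh\le1$, and let $a$ be its anchor. Put

$$\Phi(x)=\min_{K(x)}h,\qquad g(x)=h(x)-\Phi(x).$$

The next four statements share the following data:

- points $x,z\in X$ with $\sigma(x,z-x)\le-\varepsilon<0$, so that $\varepsilon\le1$;
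- the projection $y=P_{K(x)}(a)$, with $\mu,p$ as in Lemma 2.2;
- $w=y-x$, $d=z-x$, and $\gamma=-\langle p,d\rangle$.

**Lemma 3.1** *The following hold:*

(i) $\|w\|^2\le2g(x)$;

(ii) $\mu\varepsilon\le\gamma\le1$;

(iii) *if $\Phi(x)>0$ and $h(o)\le0$ for some $o\in X$, then $\gamma\ge\varepsilon\sqrt{2\Phi(x)}$;*

(iv) *if $0<s\le\varepsilon/2$, then $\operatorname{dist}(x,K(x+sd))\ge s\varepsilon/2$.*

*Proof* (i) Apply (2.1) with $u=x$.

(ii) Use (2.2) with $v=d$ and (2.3) with $u=z$.

(iii) We have $o\ne y$. By (2.2) and (2.3),

$$\mu\|o-y\|\ge\langle p,o-y\rangle=\langle p,o-x\rangle\ge\Phi(x)+\tfrac12\|o-y\|^2\ge\sqrt{2\Phi(x)}\,\|o-y\|.$$

Now apply (ii).

(iv) Let $x'=x+sd$. By (A2), $\sigma(x',d)\le-\varepsilon/2$. For $u\in K(x')$,

$$-\|u-x\|\le\sigma(x',u-x)\le\sigma(x',u-x')+s\sigma(x',d)\le-s\varepsilon/2.$$

This proves the claim. □

The next proposition compares two consecutive cuts. It is the only place where (A3) is used.

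**Proposition 3.1** *Suppose that $\|w\|\le b$, $0<b\le1$, $0<t\le\varepsilon/1000$, and $0\le s\le tb^2$. Let $x^+=x+tw+sd$. For $u\in K(x^+)$, put*

$$\delta=\|u-y\|,\qquad\theta=\frac{4t}{\varepsilon}\bigl(\delta(b+\delta)+3tb^2\bigr),\qquad v=u-x+(\theta-s)d.$$

*Then $\sigma(x,v)\le\frac98s(b+\delta)$.*

*Proof* Since $b+\delta\le2$, we have $\theta\le\delta/8+tb^2\le1$. Also, $v-w=u-y+(\theta-s)d$ and $|\theta-s|\le\max\{\theta,s\}$. Hence

$$\|v-w\|\le\tfrac98\delta+tb^2,\qquad\|v\|\le\tfrac98(b+\delta).\tag{3.2}$$

As $\|x^+-x\|\le2tb\le\varepsilon/2$, assumption (A2) gives

$$\sigma(x^+,w)\le2tb^2,\qquad\sigma(x^+,d)\le-\varepsilon/2.$$

Writing $v=(u-x^+)+tw+\theta d$ and using sublinearity, we obtain

$$\sigma(x^+,v)\le2t^2b^2-\frac{\theta\varepsilon}2=-2t\delta(b+\delta)-4t^2b^2.\tag{3.3}$$

Now let $x'=x+sd$ and

$$x''=x'+tv=x+t(u-x)+\bigl(s(1-t)+t\theta\bigr)(z-x).$$

Both are convex combinations of $x,u,z$, so they lie in $X$. Since $x''-x^+=t(v-w)$, it follows from (A2), (3.2), and (3.3) that

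$$\sigma(x'',v)\le\sigma(x^+,v)+2t\delta(b+\delta)+3t^2b^2\le-t^2b^2<0.$$

Assumption (A3), applied to $x'$ and $x''$, yields $\sigma(x',v)\le0$. By (A2), $\sigma(x,v)\le s\|v\|$, and (3.2) completes the proof. □

**Proposition 3.2** *In Proposition 3.1, let $t=\tau\varepsilon^2/\max\{\varepsilon,\gamma\}$ with $0<\tau\le10^{-3}$. Then*

$$\Phi(x^+)\ge\Phi(x)+\gamma s\Bigl(1-\frac{2b}\varepsilon\Bigr)-48\tau\gamma tb^2,\tag{3.4}$$

$$h(x^+)\le h(x)-tg(x)+s.\tag{3.5}$$

*Proof* Let $u\in K(x^+)$ and $\eta=\gamma t/\varepsilon$. By (2.2), Lemma 3.1(ii), and Proposition 3.1,

$$\begin{aligned}\langle p,u-x\rangle&=\langle p,v\rangle+\gamma(\theta-s)\\&\le\frac{9\gamma s}{8\varepsilon}(b+\delta)+4\eta\bigl(b\delta+\delta^2+3tb^2\bigr)-\gamma s.\end{aligned}$$

Since $\gamma s/\varepsilon\le\eta b$, inequality (2.3) gives

$$h(u)-\Phi(x)\ge\gamma s\Bigl(1-\frac{2b}\varepsilon\Bigr)-12\eta tb^2+\Bigl(\frac12-4\eta\Bigr)\delta^2-6\eta b\delta.$$

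We have $\eta\le\tau\varepsilon\le1/16$, so the last two terms sum to at least $-36\eta^2b^2$. Both $\eta t$ and $\eta^2$ are at most $\tau\gamma t$. Minimizing over $u$ proves (3.4).

Convexity gives $h(x^+)\le h(x)+t(h(y)-h(x))+s(h(z)-h(x))$, which implies (3.5). □

Write $\alpha(\varepsilon)=\varepsilon^4/256000$.

**Corollary 3.1** *If $g(x)\le\varepsilon^2/128$ and $t,x^+$ are given by (3.1), then*

$$2\Phi(x^+)\ge2\Phi(x)+\alpha(\varepsilon)\min\{1,\gamma/\varepsilon\},\qquad g(x^+)\le\max\{g(x),\varepsilon^2/256\}.$$

*Proof* By Lemma 3.1(i), we may take $b=\varepsilon/8$, $s=tb^2/4$, and $\tau=10^{-3}$. Then (3.4) gives

$$\Phi(x^+)-\Phi(x)\ge(0.75-0.192)\gamma s\ge\gamma s/2,$$

and $\gamma s=\alpha(\varepsilon)\min\{1,\gamma/\varepsilon\}$. Together with (3.5), this also gives $g(x^+)\le(1-t)g(x)+t\varepsilon^2/256$. □

**Theorem 3.1** *Assume (A1)–(A3) with $L=D=1$. Then Algorithm 3.1 stops at an index $k\le768000\,\varepsilon^{-4}$.*

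*Proof* Suppose that it does not stop at $k=0$. Take $h(u)=\frac12\|u-x^0\|^2$, and put

$$\alpha=\alpha(\varepsilon),\qquad r_k=\sqrt{2\Phi(x^k)}=\operatorname{dist}(x^0,K(x^k))\le1.$$

Since $g(x^0)=0$, Corollary 3.1 shows by induction that $g(x^k)\le\varepsilon^2/256$ throughout.

At the first iteration, $y^0=x^0$, and (2.3) with $u=z^0$ forces $\gamma_0=0$. Thus $x^1=x^0+(\alpha/\varepsilon)(z^0-x^0)$, and Lemma 3.1(iv) gives $r_1\ge\alpha/2$.

Whenever $r_k\ge\alpha/3$ and another step is taken, Corollary 3.1 and Lemma 3.1(iii) give

$$r_{k+1}^2\ge r_k^2+\alpha r_k\ge(r_k+\alpha/3)^2.$$

Therefore $k\alpha/3\le r_k\le1$ for every index reached. □

We turn to exact solutions. Growth of the distance from one anchor does not prevent the iterates from wandering near a sphere. We therefore keep a reference point $m_j$ for each scale $2^{-j}$ and shift the anchor when the projection moves away from that point. Each shift at a given scale raises a bounded potential by at least a fixed amount.

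**Algorithm 3.2**

**Step 0.** Choose $o\in X$ and put $\nu=\operatorname{gap}(o)$. If $\nu=0$, stop. Otherwise, choose $z\in X$ with $\sigma(o,z-o)=-\nu$. Set

$$x^0=o+\frac\nu{16}(z-o),\qquad\varepsilon_{-1}=\nu,\qquad m_j^0=o\quad(j\ge1),\qquad k=0.$$

**Step 1.** If $\operatorname{gap}(x^k)=0$, stop. Otherwise, put $\varepsilon_k=\min\{\varepsilon_{k-1},\operatorname{gap}(x^k)\}$ and choose $z^k\in X$ with $\sigma(x^k,z^k-x^k)\le-\varepsilon_k$.

**Step 2.** Compute

$$a^k=o-\sum_{j\ge1}2^{-j-1}(m_j^k-o),\qquad y^k=P_{K(x^k)}(a^k),$$

and a multiplier $p^k$. Put $\gamma_k=\langle p^k,x^k-z^k\rangle$ and

$$g_k=\tfrac12\|x^k-a^k\|^2-\tfrac12\|y^k-a^k\|^2,\qquad J_k=\{j:\varepsilon_k\le2^{-j}<\|y^k-m_j^k\|\}.$$

**Step 3.** Perform the first applicable operation, leaving everything else unchanged.

(a) *Centering.* If $g_k>\varepsilon_k^2/128$, set

$$t_k=\frac{\nu^2\varepsilon_k^2}{3200\max\{\varepsilon_k,\gamma_k\}},\qquad x^{k+1}=x^k+t_k(y^k-x^k).$$

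(b) *Shifting.* If $J_k\ne\emptyset$, set $m_j^{k+1}=y^k$ for $j\in J_k$.

(c) *Advancing.* Compute $x^{k+1}$ by (3.1) with $\varepsilon=\varepsilon_k$.

**Step 4.** Increase $k$ by one and go to Step 1.

At each iteration, only finitely many reference points differ from $o$. The function

$$h_k(u)=\frac34\|u-o\|^2-\frac12\sum_{j\ge1}2^{-j-1}\|u-m_j^k\|^2$$

is a quadratic with anchor $a^k$. It satisfies $h_k(o)\le0$ and $-\frac14\le h_k\le\frac34$ on $X$, so the preceding results apply to it. Define

$$\Phi_k=h_k(y^k),\qquad G_k=\max\{g_k,\varepsilon_k^2/256\},\qquad\omega=\nu^2/16,\qquad V_k=\Phi_k-\omega G_k.$$

At a shifting step, let

$$\Delta_k=\sum_{j\in J_k}2^{-j-1}\|y^k-m_j^k\|^2.$$

At the other steps, let $\Delta_k=0$.

**Proposition 3.3** *We have $V_0\ge\nu^4/4096$. Moreover:*

(i) *a centering step satisfies $V_{k+1}\ge V_k$ and $\sqrt{G_{k+1}}\le(1-t_k/4)\sqrt{G_k}$;*

(ii) *a shifting step satisfies*

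$$V_{k+1}\ge V_k+\Delta_k/8,\qquad G_{k+1}\le G_k+\Delta_k,\qquad\sqrt{G_{k+1}}\le\sqrt{G_k}+\Delta_k/\varepsilon_k;$$

(iii) *an advancing step satisfies $G_{k+1}\le G_k$ and*

$$2V_{k+1}\ge2V_k+\alpha(\varepsilon_k)\min\{1,\gamma_k/\varepsilon_k\}.$$

*In particular, $\{V_k\}$ is nondecreasing, $0<V_k\le3/4$, and $\sum_k\Delta_k\le6$.*

*Proof* Since $h_0(u)=\frac12\|u-o\|^2$, Lemma 3.1(iv) gives $\Phi_0\ge\nu^4/2048$. Also, $g_0\le h_0(x^0)\le\nu^2/512$, so $G_0\le\nu^2/256$. This proves the bound on $V_0$.

(i) Apply Proposition 3.2 with $b=\|y^k-x^k\|>0$, $s=0$, and $\tau=\omega/200$. Since $b^2\le2g_k$ and $\gamma_k\le1$, we obtain

$$\Phi_{k+1}\ge\Phi_k-\omega t_kg_k/2,\qquad g_{k+1}\le(1-t_k/2)g_k.$$

Here $G_k=g_k>\varepsilon_k^2/128$ and $\varepsilon_{k+1}\le\varepsilon_k$. Hence $G_{k+1}\le(1-t_k/2)G_k$, and both assertions follow.

(ii) Put $\zeta=\sum_{j\in J_k}2^{-j-1}(y^k-m_j^k)$. The Cauchy–Schwarz inequality and the definition of $J_k$ give

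$$\|\zeta\|^2\le\Delta_k/2,\qquad\|\zeta\|\le\Delta_k/\varepsilon_k.$$

Expanding the squares shows that

$$h_{k+1}(u)=h_k(u)+\Delta_k/2+\langle\zeta,u-y^k\rangle.$$

The cut is unchanged, so (2.1) yields

$$\Phi_{k+1}\ge\Phi_k+\Delta_k/2-\|\zeta\|^2/2\ge\Phi_k+\Delta_k/4.$$

The first of these inequalities implies

$$g_{k+1}\le g_k+\|\zeta\|\,\|x^k-y^k\|+\|\zeta\|^2/2.$$

Since $\|x^k-y^k\|\le\sqrt{2g_k}\le\varepsilon_k/8$, the right side is at most both $g_k+\Delta_k$ and $(\sqrt{g_k}+\|\zeta\|)^2$. This proves the two bounds on $G_{k+1}$. Finally, $V_{k+1}-V_k\ge(\frac14-\omega)\Delta_k\ge\Delta_k/8$.

(iii) This follows from Corollary 3.1 and $\varepsilon_{k+1}\le\varepsilon_k$. □

**Theorem 3.2** *Assume (A1)–(A3) with $L=D=1$. Then Algorithm 3.2 either stops at a zero of the gap or generates a sequence that converges in norm to one. Whenever $\varepsilon_N$ is defined and $N\ge1$,*

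$$\varepsilon_N\le46\,\nu^{-1/2}N^{-1/4}.\tag{3.6}$$

*Proof* We first prove the rate, then convergence, and then identify the limit.

(I) *The rate.* Put $\varepsilon=\varepsilon_N$ and $\alpha=\alpha(\varepsilon)$. We count the steps of each kind with $k<N$.

The numbers $R_k=\sqrt{2V_k}$ are nondecreasing and lie in $[\alpha,2]$. At an advancing step, Lemma 3.1(iii) gives $\gamma_k/\varepsilon_k\ge R_k$. Therefore

$$R_{k+1}^2\ge R_k^2+\alpha R_k/2\ge(R_k+\alpha/6)^2.$$

There are thus at most $12/\alpha=3072000\,\varepsilon^{-4}$ advancing steps.

A shifting step has $\Delta_k\ge\varepsilon^3/2$, so there are at most $12\varepsilon^{-3}$ of them.

A centering step has $\sqrt{G_k}\ge\varepsilon/12$ and $t_k\ge\nu^2\varepsilon^2/3200$. It decreases $\sqrt{G_k}$ by at least $\nu^2\varepsilon^3/153600$. Initially $\sqrt{G_0}\le1$, and the other steps increase this quantity by at most $6/\varepsilon$ in total. Hence there are at most $1075200\,\nu^{-2}\varepsilon^{-4}$ centering steps.

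Adding the counts gives $N\le46^4\nu^{-2}\varepsilon^{-4}$, which is (3.6). From now on, suppose that the sequence is infinite. Then $\varepsilon_k\to0$.

(II) *Convergence in norm.* At a centering step,

$$\|x^{k+1}-x^k\|\le t_k\sqrt{2G_k}\le6\bigl(\sqrt{G_k}-\sqrt{G_{k+1}}\bigr).\tag{3.7}$$

Let $\mathcal N$ be the set of indices of the other steps. If $\mathcal N$ is finite, (3.7) shows that the sequence has finite length, so it converges.

Suppose that $\mathcal N$ is infinite, and fix $j$. Each change of $m_j$ contributes at least $2^{-3j-1}$ to $\sum_k\Delta_k$. Thus $m_j^k$ is eventually equal to some $\bar m_j$. For all large $k\in\mathcal N$, we have $\varepsilon_k\le2^{-j}$ and $j\notin J_k$. Consequently,

$$\|x^k-\bar m_j\|\le\|x^k-y^k\|+\|y^k-\bar m_j\|\le\varepsilon_k/8+2^{-j}.$$

As $j$ is arbitrary, $\{x^k\}_{k\in\mathcal N}$ is Cauchy.

For $k\in\mathcal N$, we have $\|x^{k+1}-x^k\|\le\varepsilon_k$ and $G_{k+1}\le\varepsilon_k^2/128+\Delta_k$. By (3.7), the total distance traveled from $x^k$ to the next index in $\mathcal N$ is at most

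$$\varepsilon_k+6\sqrt{\varepsilon_k^2/128+\Delta_k}.$$

This tends to zero, so the whole sequence converges.

(III) *The limit is a solution.* All the numbers $\operatorname{gap}(x^k)$ are positive and $\varepsilon_k\to0$. Hence $\liminf_k\operatorname{gap}(x^k)=0$. By continuity, the gap vanishes at the limit. □

We now return to (WVEP). In the remaining statements, the algorithms are applied after the rescaling described above, which also divides the tolerance by $LD^2$.

**Theorem 3.3** *Let $f$ be quasimonotone, and let $D>0$ bound the diameter of $X$. Suppose that $f$ has a diagonal subgradient $F$ such that, for some $L>0$,*

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\|F(x)\|\le LD,\qquad\forall x,y\in X.$$

*Take $\sigma(x,v)=\xi(F(x)v)$. Then:*

(i) *Algorithm 3.1 finds an $\varepsilon$-solution of (WVEP) within $768000\,(LD^2/\varepsilon)^4$ iterations;*

(ii) *(WVEP) has a solution, and Algorithm 3.2 stops at one or converges in norm to one.*

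*Proof* Assumptions (A1) and (A2) hold because $\xi$ is sublinear and 1-Lipschitz.

If $\sigma(y,y-x)<0$, then $F(y)(x-y)\in\operatorname{int}C$, and hence $f(y,x)\in\operatorname{int}C$. Quasimonotonicity gives $f(x,y)\in-C$, so $F(x)(y-x)\in-C$. This proves (A3).

Finally, $\xi(f(x,y))\ge\sigma(x,y-x)\ge-\operatorname{gap}(x)$. Thus $x$ is an $\varepsilon$-solution whenever $\operatorname{gap}(x)\le\varepsilon$. The conclusions follow from Theorems 3.1 and 3.2. □

**Remark 3.1** Every Lipschitz $F$ satisfies both bounds for some $L$, because $X$ is bounded. The cut is

$$K(x)=\{u\in X:F(x)(u-x)\in-C\}.$$

When $C=\mathbb R^m_+$ and $X$ is a polytope, an iteration requires one evaluation of $F$, one linear program, and one convex quadratic program.

The next example shows that Theorem 3.3 cannot be obtained by applying a Minty-based method to a fixed linear scalarization.

**Example 3.1** Let $X$ be the ball of radius 2 centered at the origin of $\mathbb R^3$. Let $C=\{(r,q)\in\mathbb R\times\mathbb R^2:r\ge\|q\|\}$, which is self-dual.

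Identify the rays of $C$ with the unit disc. A nontrivial symmetric Lorentz boost $A$ induces a continuous map of the disc that moves its center. Choose $\rho\in(0,1)$ so small that this map moves every $q$ with $\|q\|\le\rho$ by more than $2\rho$. Choose a smooth curve $B$ in the identity component of the Lorentz group with

$$B(0)=I,\qquad B(\rho)=\operatorname{diag}(1,-1,-1),\qquad B(-\rho)=A.$$

Put

$$E(x)v=(\langle x,v\rangle,-v_1,-v_2),\qquad f(x,y)=B(x_3)E(x)(y-x).$$

Each $B(\tau)$ maps $C$ onto itself, and $(E(x)-E(y))(x-y)\in C$. Hence $f$ is pseudomonotone, and Theorem 3.3 applies.

Fix $\lambda\in C\setminus\{0\}$ and write $B(\tau)^{\mathsf T}\lambda=c(\tau)(1,q(\tau))$, where $c(\tau)>0$ and $\|q(\tau)\|\le1$. Then

$$\langle\lambda,f(y,x)\rangle=c(y_3)\bigl\langle y-(q(y_3),0),\,x-y\bigr\rangle.$$

Suppose that, for some $x\in X$, this is nonpositive for all $y\in X$. Letting $y$ approach $x$ along the segment from $(q(x_3),0)$ shows that $x=(q(0),0)$.

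By construction, $\|q(\tau)-q(0)\|>2\rho$ for some $\tau\in\{\rho,-\rho\}$. At $y=\bigl(\frac12(q(0)+q(\tau)),\tau\bigr)$, the inner product above equals $\frac14\|q(\tau)-q(0)\|^2-\rho^2>0$, a contradiction. Thus no linear scalarization has a Minty solution, and neither does (MVEP).

Taking $Z=\mathbb R$ in Theorem 3.3 gives the following.

**Corollary 3.2** *Let $F:X\to\mathcal H$ be Lipschitz and quasimonotone. Then Algorithm 3.1 finds $x\in X$ with $\langle F(x),y-x\rangle\ge-\varepsilon$ for all $y\in X$ in $O(\varepsilon^{-4})$ iterations. Algorithm 3.2 stops at, or converges in norm to, a solution of the variational inequality.*

Existence in this scalar case is known [18]. In contrast with [9, 10], the convergence statement requires no Minty solution, and it holds in infinite dimension without weak continuity.

**Corollary 3.3** *Let $S$ assign to each $x\in X$ a nonempty closed convex subset of $X$. Assume that $S$ is $\ell$-Lipschitz in the Hausdorff metric. Assume also that it is pseudocontractive: for all $x,y\in X$ and $u\in S(x)$, some $u'\in S(y)$ satisfies*

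$$\langle u'-u,y-x\rangle\le\|y-x\|^2.$$

*Then Algorithm 3.2, with $\sigma(x,v)=\max_{u\in S(x)}\langle x-u,v\rangle$, stops at or converges in norm to a fixed point of $S$.*

*Proof* Assumptions (A1) and (A2) hold with $L=1+\ell$. Pseudocontractivity gives $\sigma(x,y-x)\le\sigma(y,y-x)$, which implies (A3). For $z=P_{S(x)}(x)$, the projection inequality gives $\sigma(x,z-x)\le-\|z-x\|^2$. Hence $\operatorname{dist}(x,S(x))^2\le\operatorname{gap}(x)$, and Theorem 3.2 applies. □

The pseudocontractivity condition holds automatically when $\ell\le1$.

**Remark 3.2** Theorem 3.3 differs from Theorem 3.1 of [8] in the following respects.

(i) It needs no norm compactness, no upward directedness, and no point common to all the cuts.

(ii) Its subproblems are convex, whereas Step 2 in [8] is a global maximization in the first argument of $f$.

(iii) It provides an iteration bound.

(iv) It assumes quasimonotonicity and Lipschitz data, which [8] does not. It yields weak solutions, and it does not address common solutions of an equilibrium problem and a fixed point problem.

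**Remark 3.3** Assumption (A3) cannot be omitted. By the theorem of Lin and Sternfeld [19], every noncompact $X$ admits a Lipschitz self-mapping $T$ with $\inf_x\|x-Tx\|>0$. Then $\sigma(x,v)=\langle x-Tx,v\rangle$ satisfies (A1) and (A2), while its gap is bounded away from zero.

## 4 Conclusions

On a bounded closed convex subset of a Hilbert space, a quasimonotone weak vector equilibrium problem with a Lipschitz diagonal subgradient can be solved to accuracy $\varepsilon$ in $O(\varepsilon^{-4})$ projection iterations. With a moving anchor, the whole sequence converges in norm. The analysis replaces the distance to a Minty point by the distance from an anchor to the current cut.

We do not claim that the exponent 4 is optimal; for scalar Lipschitz problems with a Minty solution, the exponent 2 is attainable [11]. We also leave open whether the vector problem in $\mathbb R^n$ admits a bound polynomial in $n$ and $\log(1/\varepsilon)$, as the scalar problem does under the Minty condition [12].
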